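# STEEPEST DESCENT WITH A FAST CONTROL AND AN ANALYTIC POTENTIAL. THE CRITICAL WEIGHT $t^{1/3}$ IN DIMENSION $n\ge 3$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study in $\mathbb R^n$ the "Steepest Descent and Control" system
$$(SDC)\qquad \dot x(t)+\nabla\Phi_0(x(t))+\varepsilon(t)\nabla\Phi_1(x(t))=0,$$
and more generally the equation $\dot x+\nabla\Phi_0(x)=g(t)$. When $\Phi_0$ is convex, an integrable $\varepsilon$ or $g$ cannot prevent a bounded trajectory from converging. We show that Łojasiewicz's convergence theorem lacks this stability, and we determine which power weights restore it. If $\Phi_0$ is real analytic and $\int_0^{+\infty}(1+t)^{1/3}|g(t)|\,dt<+\infty$, every bounded trajectory has finite length. For each $\gamma<1/3$, we construct a polynomial $\Phi_0$ on $\mathbb R^3$, a linear $\Phi_1$ and a positive non-monotone control with $\int_0^{+\infty}(1+t)^\gamma\varepsilon(t)\,dt<+\infty$, for which a bounded trajectory accumulates on a whole circle of degenerate saddle points. For analytic $\Phi_0$, integrability alone suffices if $n\le2$ or if the control is non-increasing. For $n\geq 3$, the exponent $1/3$ is also critical for the gradient method with errors and a small constant step.

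**Mathematics Subject Classification.** 34D05, 34D10, 34H05, 37N40, 65K10.

*Keywords and phrases.* Steepest descent, fast control, Łojasiewicz inequality, asymptotically autonomous system, summable errors.

## INTRODUCTION

Let $\Phi_0,\Phi_1:\mathbb R^n\to\mathbb R$ be smooth, and let $\varepsilon:\mathbb R_+\to\mathbb R_+$ tend to zero. Cabot [4] separated two regimes for the system $(SDC)$ with convex data. A slow control ($\int_0^{+\infty}\varepsilon=+\infty$) drives bounded trajectories toward the minimizers of $\Phi_1$ on $\operatorname{argmin}\Phi_0$. Under a fast control ($\int_0^{+\infty}\varepsilon<+\infty$), they converge to some minimizer of $\Phi_0$, as they do without control [4, Prop. 1.2]. Extensions to monotone operators are given in [2].

The present paper concerns the fast regime. Along a bounded trajectory, $(SDC)$ takes the form
$$(E)\qquad \dot x(t)+\nabla\Phi_0(x(t))=g(t),\qquad t\ge0,$$
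with $|g|\le C\varepsilon$, and the convex proof only needs $g\in L^1$. Its discrete counterpart is the classical principle that summable errors do not affect the convergence of convex minimization algorithms (Rockafellar [17]).

Without convexity, even an unperturbed bounded trajectory of a $\mathcal C^\infty$ potential may fail to converge [16]. The usual substitute for convexity is analyticity: if $\Phi_0$ is real analytic and $g=0$, bounded trajectories have finite length (Łojasiewicz [14]; see Kurdyka [11] for o-minimal structures). This raises the following question.

> *If $\Phi_0$ is analytic and $g\in L^1$, does every bounded solution of $(E)$ converge?*

To our knowledge, the question has not been settled. The closest results are those of Huang and Takáč [10] and of Chill and Jendoubi [5], which also cover partial differential equations. They give convergence when
$$\int_t^{+\infty}|g(s)|^2\,ds=O(t^{-1-\delta})\quad\text{for some }\delta>0.\tag{0.1}$$
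In optimization, the usual convergence theorems require errors controlled by the current step [1], or quantitative conditions on steps and noise [7, 12, 18].

We prove that the answer is positive for $n\le2$ and negative for $n\ge3$. More precisely, for $n\ge3$ the condition
$$\int_0^{+\infty}(1+t)^\gamma|g(t)|\,dt<+\infty\tag{0.2}$$
forces bounded solutions to converge, for all analytic $\Phi_0$, if and only if $\gamma\ge1/3$.

The counterexample is an $(SDC)$ system with polynomial data, in which the perturbation always pushes in the same direction. The convergence theorem contains the finite-dimensional result under (0.1) and goes beyond it. For instance, take pulses of unit duration and height $t^{-a}$ at the times $t=2^k$. Condition (0.1) requires $a>1/2$, whereas our theorem applies as soon as $a>1/3$. The gain comes from an energy estimate which is cubic in the $L^1$ norm of $g$.

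Section 1 establishes this estimate. Section 2 states the main theorems and treats the planar case. Section 3 draws consequences for the gradient method with deterministic or random errors. The two main theorems are proved in Section 4.

## 1. GENERAL RESULTS

### 1.1. Hypotheses and first properties

Solutions of $(E)$ are locally absolutely continuous and satisfy the equation almost everywhere. Along a solution we write
$$p(t):=\nabla\Phi_0(x(t)).$$
We use the following hypotheses, together denoted by $(\mathcal H)$.

- $(\mathcal H_1)$ $\Phi_0$ is of class $\mathcal C^2$, and $\nabla^2\Phi_0$ is Lipschitz continuous on bounded sets.
- $(\mathcal H_2)$ For every compact set $B$ and every $c\in\mathbb R$, there are $s_0>0$ and a non-decreasing function $\omega:[0,s_0]\to\mathbb R_+$, with $\int_0^{s_0}\omega(s)\,ds/s<+\infty$, such that
$$|\Phi_0(x)-c|\le\omega(|\Phi_0(x)-c|)\,|\nabla\Phi_0(x)|\qquad\text{if }x\in B,\ |\Phi_0(x)-c|\le s_0.$$

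Real analytic functions satisfy $(\mathcal H)$. Indeed, the Łojasiewicz gradient inequality [13] and a compactness argument give $(\mathcal H_2)$ with $\omega(s)=Cs^\nu$ for some $\nu>0$.

Hypothesis $(\mathcal H_2)$ also holds for $\mathcal C^1$ functions definable in an o-minimal structure. Kurdyka's inequality [11, Thm. 1], applied on each side of the level $c$, gives $\omega(s)=s\psi'(s)$ with $\psi$ definable, positive and increasing. This $\omega$ is monotone near $0$ by definability, and non-decreasing there because $\omega(s)/s$ is integrable.

**Proposition 1.1.** *Assume $(\mathcal H_1)$. Let $x$ be a bounded solution of $(E)$ with $|g|\le g_0+\frac12|p|$, where $0\le g_0\in L^1(\mathbb R_+)$. Then $\Phi_0(x(t))$ has a limit, $p\in L^2(\mathbb R_+)$, and $p(t)\to0$ as $t\to+\infty$.*

*Proof.* The first two assertions follow from
$$\tfrac{d}{dt}\Phi_0(x(t))\le-\tfrac12|p|^2+\|p\|_\infty\, g_0 .$$
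Since $|\dot x|\le C+g_0$, the maps $x$ and $p$ are uniformly continuous. Together with $p\in L^2$, this gives $p(t)\to0$. $\square$

### 1.2. An energy estimate which is cubic in the perturbation

A short pulse of mass $G$, applied near a critical point, may raise $\Phi_0$ by an amount of order $G^2$. But energy stored in directions of large curvature is released quickly and produces little motion. The next proposition shows that only an energy of order $G^3$ matters over long times. The same scale appears in the cubic regularization of Newton's method [15].

Throughout the paper, we set $\eta_n:=1/(6\sqrt n)$.

**Proposition 1.2.** *Let $\nabla^2\Phi_0$ be $M$-Lipschitz on $\mathbb R^n$, with $M>0$. Let $x$ solve $(E)$ on $[a,b]$, with*
$$|g|\le g_1+g_2+\eta_n|p|,\qquad 0\le g_1\in L^1(a,b),\quad 0\le g_2\in L^2(a,b).$$
*Set $G=\int_a^bg_1$ and $\Delta=\Phi_0(x(a))-\Phi_0(x(b))$. Then*
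$$\int_a^b|p|\le CG+C\sqrt{b-a}\,\Big(|\Delta|+G\big(|p(a)|+|p(b)|\big)+MG^3+\int_a^bg_2^2\Big)^{1/2},\tag{1.1}$$
*where $C$ depends only on $n$.*

We first treat an arc of small diameter. We remove from $x$ the linear response to the integrable part of $g$, computed forward in time in the stable directions and backward in the unstable ones. This is the Lyapunov–Perron formula [6].

**Lemma 1.3.** *With the same notation, assume that $|g|\le g_1+g_2$. Let $R>0$ satisfy $G\le R$ and $|x(t)-x(a)|\le R$ on $[a,b]$. Then $p=v+w$ on $[a,b]$, where $\int_a^b|w|\le\sqrt n\,G$ and*
$$\frac12\int_a^b|v|^2\le\Delta+G\big(|p(a)|+|p(b)|\big)+16MRG^2+2\int_a^bg_2^2.\tag{1.2}$$

*Proof.* Write $g=f+\tilde f$, with $f,\tilde f$ measurable, $|f|\le g_1$ and $|\tilde f|\le g_2$. We work in an orthonormal eigenbasis of $Q=\nabla^2\Phi_0(x(a))$, with eigenvalues $q_j$. Put $\lambda=MR$ and define
$$\begin{aligned}
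\alpha_j&=q_j+\lambda,& e_j(t)&=\int_a^t \exp(-\alpha_j(t-s))f_j(s)\,ds&&\text{if }q_j\ge0,\\
\alpha_j&=q_j-\lambda,& e_j(t)&=-\int_t^b \exp(-\alpha_j(t-s))f_j(s)\,ds&&\text{if }q_j<0.
\end{aligned}$$
With $A=\operatorname{diag}(\alpha_j)$, we have $\dot e=-Ae+f$. The map $e$ is the convolution of $f\mathbf 1_{[a,b]}$ with a diagonal kernel of norm at most $\exp(-\lambda|\cdot|)$, whose $j$-th entry has $L^1$ norm $1/|\alpha_j|$. Young's inequality gives
$$|e|\le G,\qquad\int_a^b|e|^2\le\frac{G^2}{\lambda},\qquad\int_a^b|Ae|\le\sum_j\int_a^b|f_j|\le\sqrt n\,G.$$

Set $w=Ae$, $v=p-w$ and $y=x-e$, so that $\dot y=-v+\tilde f$. The segment $[x(t),y(t)]$ lies within distance $2R$ of $x(a)$, so $\|\nabla^2\Phi_0-Q\|\le2\lambda$ on it. Since $\|A-Q\|=\lambda$, we get $\n\nabla\Phi_0(y)=v+d$ with $|d|\le3\lambda|e|$. Hence
$$\frac d{dt}\Phi_0(y)=\langle v+d,-v+\tilde f\rangle\le-\frac12|v|^2+\frac32\big(|d|^2+g_2^2\big),\qquad\int_a^b|d|^2\le9\lambda G^2.\tag{1.3}$$

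Taylor's formula gives
$$\Big|\Phi_0(y)-\Phi_0(x)+\langle p,e\rangle-\tfrac12\langle Qe,e\rangle\Big|\le\lambda G^2 .$$
The quadratic term has a favourable sign at both ends: by construction, $\langle Qe(a),e(a)\rangle\le0$ and $\langle Qe(b),e(b)\rangle\ge0$. Therefore
$$\Phi_0(y(a))-\Phi_0(y(b))\le\Delta+G\big(|p(a)|+|p(b)|\big)+2\lambda G^2.$$
Integrating (1.3) yields (1.2). $\square$

*Proof of Proposition 1.2.* By passing to the limit, it suffices to prove (1.1) when $G$ is any positive upper bound of $\int_a^bg_1$.

*Step 1: the case $|g|\le g_1+g_2$.* Put $K=32\sqrt n$ and $\rho=KG$. Cut $[a,b]$ into consecutive intervals $I_1,\dots,I_N$, with $N\ge0$ and
$$\int_{I_j}(|p|+g_2)=\rho,$$
followed by a remainder on which this integral is less than $\rho$. Choose $\tau_j\in I_j$ such that $|p(\tau_j)|\le\rho/|I_j|$, and set $\tau_0=a$, $\tau_{N+1}=b$.

On each $[\tau_j,\tau_{j+1}]$, the length of $x$ is at most $2\rho+G$. So Lemma 1.3 applies there with $R=3\rho$. The masses of $g_1$ on these intervals add up to at most $G$. Summing, we obtain $p=v+w$ on $[a,b]$, with $\int_a^b|w|\le\sqrt n\,G$ and
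$$\frac12\int_a^b|v|^2\le\Delta+G\big(|p(a)|+|p(b)|\big)+48KMG^3+2\int_a^bg_2^2+G\sum_{j=1}^N|p(\tau_j)|.$$

We now absorb the last sum. On each $I_j$ we have $\int_{I_j}(|v|+g_2)\ge\rho-\sqrt n\,G\ge\rho/2$. By the Cauchy–Schwarz inequality,
$$G|p(\tau_j)|\le\frac{\rho^2}{K|I_j|}\le\frac8K\int_{I_j}(|v|^2+g_2^2)\le\frac14\int_{I_j}(|v|^2+g_2^2).$$
Consequently
$$\int_a^b|w|\le\sqrt n\,G,\qquad\int_a^b|v|^2\le\Psi(G)+9\int_a^bg_2^2,\tag{1.4}$$
where $\Psi(G):=4|\Delta|+4G(|p(a)|+|p(b)|)+192KMG^3$.

*Step 2: the general case.* Start from $v_0=p$ and $w_0=0$. Suppose that $p=v_j+w_j$, with $v_j\in L^2$ and $\int_a^b|w_j|\le2\sqrt n\,G$. Then
$$|g|\le(g_1+\eta_n|w_j|)+(g_2+\eta_n|v_j|),$$
and the first parenthesis has integral at most $2G$. Applying (1.4) gives $p=v_{j+1}+w_{j+1}$, with $\int_a^b|w_{j+1}|\le2\sqrt n\,G$ and
$$\int_a^b|v_{j+1}|^2\le\Psi(2G)+18\int_a^bg_2^2+\frac12\int_a^b|v_j|^2.$$
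Thus $\limsup_j\int_a^b|v_j|^2\le2\Psi(2G)+36\int_a^bg_2^2$. Since
$$\int_a^b|p|\le2\sqrt n\,G+\sqrt{b-a}\,\|v_j\|_{L^2}\quad\text{for every } j,$$
estimate (1.1) follows. $\square$

## 2. CONVERGENCE OF THE TRAJECTORIES WHEN $\varepsilon$ IS A FAST CONTROL

### 2.1. Finite length under the weight $t^{1/3}$

**Theorem 2.1.** *Assume $(\mathcal H)$. Let $x$ be a bounded solution of $(E)$ such that*
$$|g(t)|\le g_1(t)+g_2(t)+\eta_n|\nabla\Phi_0(x(t))|,$$
*where $g_1,g_2\ge0$, $g_2\in L^2_{loc}(\mathbb R_+)$ and*
$$\int_0^{+\infty}(1+t)^{1/3}g_1(t)\,dt<+\infty,\qquad\sum_{k\ge0}\Big(2^k\int_{2^k}^{2^{k+1}}g_2^2\Big)^{1/2}<+\infty.\tag{2.1}$$
*Then $\int_0^{+\infty}|\dot x|<+\infty$, and $x(t)$ converges to a critical point of $\Phi_0$.*

The proof is given in Section 4.1. Under (0.1), the theorem applies with $g_1=0$ and $g_2=|g|$. For the controlled system, it yields the following non-convex version of [4, Prop. 1.2].

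**Corollary 2.2.** *Assume $(\mathcal H)$, with $\Phi_1$ of class $\mathcal C^1$ and $\varepsilon\ge0$ continuous. Every bounded trajectory of $(SDC)$ has finite length in each of the following cases:*

- *(a) $\int_0^{+\infty}(1+t)^{1/3}\varepsilon(t)\,dt<+\infty$;*
- *(b) $\varepsilon$ is non-increasing and $\int_0^{+\infty}\varepsilon(t)\,dt<+\infty$.*

*Proof.* In case (a), take $g_1=C\varepsilon$. In case (b), take $g_2=C\varepsilon$. The series in (2.1) is then bounded by $C\sum_k2^k\varepsilon(2^k)$, which is finite by the condensation test. $\square$

### 2.2. Non-convergence below the weight $t^{1/3}$

Write the points of $\mathbb R^3$ as $x=(u,y)\in\mathbb C\times\mathbb R$, and put
$$z=1-|u|^2,\qquad U=(1-3iz)u,\qquad q_-=|1-U|^2,\qquad q_+=4q_-+z\operatorname{Im}U.$$
For a positive integer $m$, consider the real polynomials
$$\Phi_0(u,y)=(q_++q_-)\,(y-z^m)^2(2y+z^m)-q_-z^{3m},\qquad\Phi_1(u,y)=y.\tag{2.2}$$

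**Theorem 2.3.** *Let $0\le\gamma<1/3$, and let $m$ be large enough, depending on $\gamma$. For every $\delta>0$, there exist a $\mathcal C^\infty$ control $\varepsilon>0$ tending to zero and a bounded trajectory $x$ of $(SDC)$, with the data (2.2), such that*

- *(i) $\int_0^{+\infty}(1+t)^\gamma\varepsilon(t)\,dt\le\delta$ and $\int_t^{+\infty}\varepsilon^2=O(t^{-3\gamma})$;*
- *(ii) $\int_0^{+\infty}(1+t)^\gamma\big|\frac d{dt}\nabla\Phi_0(x(t))\big|\,dt<+\infty$;*
- *(iii) the set of cluster points of $x$ is the circle $\{|u|=1,\ y=0\}$.*

The proof is given in Section 4.2. By (i), the exponent $1+\delta$ in (0.1) cannot be replaced by any exponent smaller than $1$, even if one also assumes $g\in L^1$.

Here is the idea. For small $z>0$, the cubic $y\mapsto\Phi_0(u,y)$ has two critical points:

- a *ridge* $y=0$, where $\Phi_0=q_+z^{3m}>0$ and the descent decreases $z$;
- a *valley* $y=z^m$, where $\Phi_0=-q_-z^{3m}<0$ and the descent increases $z$.

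Passing from one to the other takes a push of size about $z^m$. Yet a round trip in $z$ moves the point along the circle by an amount whose order in $z$ does not depend on $m$. The motion is in the direction in which $q_+/q_-$ decreases.

This ratio cannot decrease all the way around the circle. We arrange that it increases only in a narrow oblique sector, which the trajectory crosses in a single descent along the ridge. Up to powers of $z$ independent of $m$, one revolution costs $z^m$ and lasts $z^{-3m}$. This accounts for the exponent $1/3$.

The ratio of the values of a function on two tangent polar arcs is the invariant used by Henry and Parusiński [9] to find moduli of bi-Lipschitz equivalence. Their cubic example suggested the form of (2.2).

### 2.3. Convergence when $n\le2$

**Proposition 2.4.** *If $n\le2$, $\Phi_0$ is real analytic and $g\in L^1$, every bounded solution of $(E)$ converges.*

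*Proof.* After adding a dummy variable if necessary, we may take $n=2$. The case of a constant $\Phi_0$ is immediate, so we exclude it. By Proposition 1.1, the cluster set $\Omega$ lies in a level set $Z=\{\Phi_0=c\}$. Suppose that $\Omega$ is not a singleton. Being connected, it is then uncountable.

Outside a discrete set, $Z$ is a regular analytic curve [13]. On each component of this curve, the normal order of vanishing of $\Phi_0-c$ is constant outside a discrete set. We can therefore choose $\bar x\in\Omega$ near which
$$\Phi_0-c=y^k\,a(\sigma,y),\qquad a(0,0)\ne0,$$
with $a$ analytic. Here $y$ is the signed distance to $Z$, and $\sigma$ is the arc length of the nearest point of $Z$.

Take a small closed coordinate box $B$ around $\bar x$ which does not contain $\Omega$. On $B$ we have $|\nabla\Phi_0|\le C|\partial_y\Phi_0|$, and $\partial_y\Phi_0$ has the sign of $a(0,0)y^{k-1}$. Hence one of the functions $V=\pm y$, $V=\pm|y|$ satisfies
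$$\dot V\le-|\partial_y\Phi_0|+|g|\qquad\text{for almost every }t\text{ with }x(t)\in B.$$

There are intervals $[a_j,b_j]$, with $a_j\to+\infty$, on which $x$ stays in $B$, and such that $x(a_j)\to\bar x$ and $x(b_j)\in\partial B$. On these intervals $y\to0$ uniformly, because $\Omega\cap B\subset\{y=0\}$. Integrating the last inequality gives $\int_{a_j}^{b_j}|\dot x|\to0$, a contradiction. $\square$

### 2.4. Conclusion

**Corollary 2.5.** *Let $n\ge1$ and $\gamma\ge0$. The following assertions are equivalent:*

- *(a) for every real analytic $\Phi_0$ on $\mathbb R^n$ and every $g$ satisfying (0.2), all bounded solutions of $(E)$ converge;*
- *(b) $n\le2$ or $\gamma\ge1/3$.*

*Proof.* Theorem 2.1 and Proposition 2.4 show that (b) implies (a). Theorem 2.3, with $n-3$ dummy variables, gives the converse. $\square$

The limit circle in Theorem 2.3 consists of degenerate saddle points. We do not know whether $g\in L^1$ suffices, for analytic $\Phi_0$ and $n\ge3$, when all cluster points are local minimizers.

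## 3. NUMERICAL ASPECTS

### 3.1. The gradient method with summable errors

Consider the algorithm
$$X_{j+1}=X_j-h\nabla\Phi_0(X_j)+e_j,\qquad h>0.\tag{3.1}$$

**Proposition 3.1.**

- *(i) Assume $(\mathcal H)$. Let $(X_j)$ be a bounded sequence satisfying (3.1), and let $L$ be a Lipschitz constant of $\nabla\Phi_0$ on its convex hull. If $hL\le1/(12\sqrt n)$ and $\sum_j(1+j)^{1/3}|e_j|<+\infty$, then $\sum_j|X_{j+1}-X_j|<+\infty$, and $(X_j)$ converges to a critical point.*
- *(ii) For $0\le\gamma<1/3$, there is a polynomial $\Phi_0$ on $\mathbb R^3$ with the following property. For every $h>0$, some bounded non-convergent sequence satisfies (3.1) with $\sum_j(1+j)^\gamma|e_j|<+\infty$.*

*Proof.* (i) Let $x$ be the piecewise affine curve with $x(jh)=X_j$. On $[jh,(j+1)h]$, it solves $(E)$ with
$$g=e_j/h+p-\nabla\Phi_0(X_j).$$
The quantity $D=|p-\nabla\Phi_0(X_j)|$ satisfies $D\le hL(|p|+D)+L|e_j|$. Hence
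$$|g|\le(h^{-1}+2L)|e_j|+\eta_n|p|,$$
and Theorem 2.1 applies.

(ii) Take the trajectory of Theorem 2.3, set $X_j=x(jh)$, and define $e_j$ by (3.1). Integrating $(SDC)$ gives
$$|e_j|\le\int_{jh}^{(j+1)h}\big(\varepsilon+h|\dot p|\big).$$
The weighted sum is finite by Theorem 2.3 (i) and (ii). Since $\dot x(t)\to0$, the sequence has the same cluster points as $x$. $\square$

### 3.2. Random errors

The same example shows that the Robbins–Monro conditions do not by themselves ensure the convergence of bounded stochastic gradient iterates for a polynomial. Below, the steps need not be monotone and the noise need not be identically distributed.

**Proposition 3.2.** *There exist a polynomial $\Phi_0$ on $\mathbb R^3$, a point $X_0$, deterministic steps $h_j>0$ with $\sum h_j=+\infty$ and $\sum h_j^2<+\infty$, and independent centred random vectors $\zeta_j$ with $\mathbb E|\zeta_j|^2\le1$, such that the sequence*
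$$X_{j+1}=X_j-h_j\big(\nabla\Phi_0(X_j)+\zeta_j\big)$$
*is bounded and non-convergent with positive probability.*

*Proof.* Apply Theorem 2.3 with $\gamma=0$. Starting from $t_0=0$, use the intermediate value theorem to choose $h_j>0$ and $t_{j+1}=t_j+h_j$ such that
$$\int_{t_j}^{t_{j+1}}(\varepsilon(t)+e^{-t})\,dt=h_j^2.$$
Then $\sum h_j^2<+\infty$. Moreover $h_j\ge e^{-t_{j+1}}$, which forces $t_j\to+\infty$.

Define $d_j$ by $x(t_{j+1})=x(t_j)-h_j(p(t_j)+d_j)$. Since $p$ is Lipschitz continuous on $\mathbb R_+$, we have $|d_j|\le Ch_j$. Let $\zeta_j$ equal $d_j$ with probability $(1+|d_j|^2)^{-1}$, and $-d_j/|d_j|^2$ otherwise. If $d_j=0$, take $\zeta_j=0$. These vectors are centred and have second moment at most $1$.

Choose them independent, and set $X_0=x(0)$. With probability $\prod_j(1+|d_j|^2)^{-1}>0$, we have $X_j=x(t_j)$ for every $j$. This sequence accumulates on the whole circle. $\square$

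## 4. PROOF OF THE MAIN RESULTS

### 4.1. Proof of Theorem 2.1

The use of dyadic time intervals together with the Łojasiewicz inequality is classical; see [8]. The new ingredient is (1.1).

Multiplying $\Phi_0$ by a smooth cut-off function equal to $1$ on a large ball, we may assume that its Hessian is globally Lipschitz. By (2.1) and the Cauchy–Schwarz inequality, $g_1+g_2\in L^1$. Proposition 1.1 then gives $p\in L^2$ and $\Phi_0(x(t))\to c$ for some $c$.

Let $t_k$ minimize $|p|$ on $[2^k,2^{k+1}]$, and set
$$L_k=\int_{2^k}^{2^{k+1}}|p|,\qquad E_k=|\Phi_0(x(t_k))-c|.$$
Then
$$|p(t_k)|\le2^{-k}L_k,\qquad L_k\le C\,2^{k/2}.\tag{4.1}$$
For large $k$, hypothesis $(\mathcal H_2)$ first gives $E_k\le C'2^{-k/2}$. Applying it a second time gives
$$E_k\le\omega_k2^{-k}L_k,\qquad\text{where }\omega_k:=\omega(C'2^{-k/2}).\tag{4.2}$$
The sequence $(\omega_k)$ is non-increasing and summable, by the properties of $\omega$.

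Put
$$G_k=\int_{2^{k-1}}^{2^{k+2}}g_1,\qquad D_k=2^k\int_{2^{k-1}}^{2^{k+2}}g_2^2 .$$
We apply Proposition 1.2 on $[t_{k-1},t_{k+1}]$, which contains $[2^k,2^{k+1}]$. In view of (4.1) and (4.2), there is $k_0$ such that for $k\ge k_0$,
$$\begin{aligned}
L_k&\le CG_k+C\Big((\omega_{k-1}+G_k)(L_{k-1}+L_{k+1})+2^kG_k^3+D_k\Big)^{1/2}\\
&\le\tfrac14(L_{k-1}+L_{k+1})+\beta_k,
\end{aligned}\tag{4.3}$$
where
$$\beta_k=C''\Big(G_k+\omega_{k-1}+(2^{k/3}G_k)^{3/2}+D_k^{1/2}\Big).$$
By (2.1), the sequences $(2^{k/3}G_k)$ and $(D_k^{1/2})$ are summable. Hence so is $(\beta_k)$.

Let $S_N=\sum_{k=k_0}^NL_k$. Summing (4.3) yields $S_N\le\frac12L_{N+1}+B$, with $B$ independent of $N$. Therefore
$$S_{N+1}-B\ge3(S_N-B).$$
If $S_N>B$ for some $N$, the partial sums grow at least like $3^N$, which contradicts (4.1). Thus $p\in L^1$.

Finally, $|\dot x|\le2|p|+g_1+g_2$, so $x$ has finite length. Its limit is a critical point by Proposition 1.1. $\square$

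### 4.2. Proof of Theorem 2.3

We use the orthogonal coordinates $z=1-|u|^2$ and $\theta=\arg u$ on an annulus $0<z\le z_0$, where $z_0$ is a small absolute constant. They satisfy
$$|\nabla z|^2=4(1-z),\qquad|\nabla\theta|^2=(1-z)^{-1}.$$
Write $U=\varrho e^{i\varphi}$, so that
$$\varrho=\sqrt{(1-z)(1+9z^2)}=1-\frac z2+O(z^2),\qquad\varphi=\theta-\arctan3z .$$
Since $q_-\ge(1-\varrho)^2$ and $|\operatorname{Im}U|\le\sqrt{q_-}$, we have
$$z^2/9\le q_-\le4,\qquad q_-\le q_+\le7q_-.\tag{4.4}$$

Set $F_\pm=\log(q_\pm z^{3m})$. The gradient curves of $F_\pm$ have slope $d\theta/dz$ equal to
$$\Gamma_\pm=\frac{\partial_\theta F_\pm}{4(1-z)^2\,\partial_zF_\pm}.$$

**Claim 4.1.** *If $m$ is large enough, the following properties hold on the annulus:*

- *(a) $2m/z\le\partial_zF_\pm\le4m/z$ and $|\Gamma_\pm|\le1/6$;*
- *(b) $|\nabla\Gamma_\pm|\le C/z$, where $C$ may depend on $m$;*
- *(c) $\Gamma_--\Gamma_+\ge z^2/(256m^2)$ whenever $4z\le\theta\le2\pi+z$.*

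*Proof.* The first derivatives of $q_\pm$ with respect to $(z,\theta)$ are $O(\sqrt{q_-})$, and their second derivatives are bounded. So there is an absolute constant $C_0\ge1$ such that
$$|\partial_z\log q_\pm|,\ |\partial_\theta\log q_\pm|\le\frac{C_0}{\sqrt{q_-}}\le\frac{3C_0}z.\tag{4.5}$$
The second derivatives of $F_\pm$ are $O(z^{-2})$. Take $m\ge21C_0^2+11$. Then (a) and (b) follow, provided $4(1-z_0)^2\ge3$.

For (c), write $q_+/q_-=4+zT$, where
$$T=\frac{\varrho\sin\varphi}{q_-},\qquad q_-=(1-\varrho)^2+2\varrho(1-\cos\varphi).$$
A direct computation gives
$$\partial_\theta T=\varrho\,\frac{(1+\varrho^2)\cos\varphi-2\varrho}{q_-^2}\le\varrho\,\frac{2(1-\varrho)^2-q_-}{q_-^2}.$$
In the region considered, $z\le\varphi\le2\pi-z$. As $z\to0$, we thus have
$$q_-\ge\big(\tfrac54+o(1)\big)z^2,\qquad 2(1-\varrho)^2=\big(\tfrac12+o(1)\big)z^2.$$
For $z_0$ small, it follows that $\partial_\theta T\le-1/(3q_-)$. By (4.4), the function $J=F_+-F_-=\log(q_+/q_-)$ satisfies $\partial_\theta J\le-z/(21q_-)$. Using (a) and (4.5), we get
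$$\partial_\theta F_-\,\partial_zF_+-\partial_\theta F_+\,\partial_zF_-=\partial_\theta F_-\,\partial_zJ-\partial_\theta J\,\partial_zF_-\ge\frac{2m/21-2C_0^2}{q_-}\ge\frac14 .$$
Dividing by $4(1-z)^2\,\partial_zF_+\,\partial_zF_-\le64m^2/z^2$ proves (c). $\square$

We now fix $m$ as in Claim 4.1, and so large that
$$\mu:=m-10-\gamma(3m+3)>0.\tag{4.6}$$
This is possible because $\gamma<1/3$. From here on, $c$, $C$ and the constants in $O(\cdot)$ depend only on $m$.

**Definition of the control.** We prescribe the relative height $s=y/z^m$ and read the control off the equation. For $s\in[0,1]$, let
$$V(u,s)=-(\nabla_u\Phi_0)(u,sz^m).$$
By (2.2), $V$ is the product of $z^{3m-1}$ and a polynomial map in $(u,s)$, and
$$\begin{gathered}
V(u,0)=-\nabla e^{F_+},\qquad V(u,1)=\nabla e^{F_-},\qquad|V|+|\partial_sV|\le Cz^{3m-1},\\
(\partial_y\Phi_0)(u,sz^m)=-6(q_++q_-)z^{2m}s(1-s).
\end{gathered}\tag{4.7}$$

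Given a smooth function $\xi(t)$, put $s=(1+e^{-\xi})^{-1}$, solve $\dot u=V(u,s)$, and set $y=sz^m$. Then $x=(u,y)$ solves $(SDC)$ for the smooth control
$$\varepsilon:=-\partial_y\Phi_0-\dot y=\big[6(q_++q_-)z^{2m}-z^m\dot\xi\,\big]\,s(1-s)-m\,s\,z^{m-1}\dot z .\tag{4.8}$$

**Claim 4.2.** *Let $r$ be small enough, and set $\Xi(r)=(2m-5)\log(1/r)$. At any time when*
$$r/20\le z\le2r,\qquad|\xi|\le\Xi(r),\qquad|\dot\xi|\le r^{m+3},\tag{4.9}$$
*we have $0<\varepsilon\le Cr^{2m}e^{-|\xi|}$.*

*Proof.* We have
$$\tfrac14r^{2m-5}\le\tfrac14e^{-|\xi|}\le s(1-s)\le e^{-|\xi|}.$$
By (4.4), the bracket in (4.8) lies between $cr^{2m+2}$ and $Cr^{2m}$. The first term of (4.8) is therefore at least $cr^{4m-3}$. The last term is $O(r^{4m-2})$ by (4.7), hence negligible in comparison. $\square$

At scale $r$, we build $\xi$ from two kinds of moves. In all the moves used below, $z$ remains in $[r/20,2r]$, so that (4.9) holds.

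**Switches.** During a time $r^{-m-4}$, move $\xi$ smoothly and monotonically from its current value in $[-\Xi(r),\Xi(r)]$ to $-\Xi(r)$ (the ridge) or to $\Xi(r)$ (the valley). Keep $\xi$ constant near both ends of the time interval. For small $r$, this can be done with $|\dot\xi|\le r^{m+3}$. By (4.7) and Claim 4.2, during a switch
$$\int|\dot u|=O(r^{2m-5})=O(r^7),\qquad\int\varepsilon=O(r^{m-4}).\tag{4.10}$$

**Legs.** Keep $\xi$ equal to $-\Xi(r)$ or to $\Xi(r)$. Then $\dot u$ differs by $O(r^{5m-6})$ from $V(u,0)$ or $V(u,1)$ respectively. By (4.4), (4.7) and Claim 4.1 (a),
$$\begin{aligned}
\dot z&\le-cr^{3m+1},&d\theta/dz&=\Gamma_++O(r^{2m-7})&&\text{on a ridge leg},\\
\dot z&\ge cr^{3m+1},&d\theta/dz&=\Gamma_-+O(r^{2m-7})&&\text{on a valley leg}.
\end{aligned}\tag{4.11}$$
On both kinds of legs, Claim 4.2 gives $\varepsilon=O(r^{4m-5})$.

**A round trip.** Start from $z=r$ and $\theta=\theta_0\in[4r,2\pi+r]$. Switch to the ridge and follow it until $z=r-r^4$. Then switch to the valley and follow it until $z=r$. By (4.11), each leg ends within a time $Cr^{3-3m}$.

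The point $u$ stays within $O(r^4)$ of its initial position. By Claim 4.1 (b), the slopes $\Gamma_\pm$ therefore vary by $O(r^3)$. In view of (4.10) and (4.11), the total change in $\theta$ is
$$r^4\,(\Gamma_--\Gamma_+)(r,\theta_0)+O(r^7).$$
For small $r$, Claim 4.1 (a) and (c) show that this change lies in $[cr^6,r^4]$.

**A revolution.** Start from $z=r$, $\theta\in[7r,13r]$ and $|\xi|\le\Xi(r)$. Repeat round trips as long as $\theta\le2\pi+r$. After $O(r^{-6})$ of them, we reach
$$z=r,\qquad r<\theta-2\pi\le r+r^4 .$$
Now switch to the ridge and follow it until $z=r':=r/10$. Since $|\Gamma_+|\le1/6$, this changes $\theta$ by at most $r/5$ when $r$ is small. We end with
$$z=r',\qquad\theta-2\pi\in[7r',13r'],\qquad|\xi|\le\Xi(r').$$
Modulo $2\pi$, these are the starting conditions at scale $r'$.

A revolution contains $O(r^{-6})$ switches, and its legs have a total variation $O(r^{-2})$ in $z$. By (4.10), (4.11) and Claim 4.2, it satisfies
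$$\text{duration}\le Cr^{-3m-3},\qquad\sup\varepsilon\le Cr^{2m},\qquad\int\varepsilon\le C(r^{m-10}+r^{m-8})\le Cr^{m-10}.\tag{4.12}$$
The same count shows that $x=(u,sz^m)$ has length $O(r^{-2})$ during a revolution. Moreover, $\Phi_0$ is a combination of $y^3$, $y^2z^m$ and $z^{3m}$ with coefficients polynomial in $u$. Hence $\|\nabla^2\Phi_0\|=O(z^m)$ for $0\le y\le z^m$. During a revolution we therefore have
$$\int|\dot p|\le Cr^{m-2}.\tag{4.13}$$

**End of the proof.** Choose $r_0$ small, and start from $z=r_0$, $\theta=10r_0$, $\xi=0$. Perform successive revolutions at the scales $r_k=10^{-k}r_0$. Each lasts at least one unit of time, so $\xi$, $x$ and $\varepsilon$ are defined and smooth on $\mathbb R_+$. The control is positive and tends to zero by Claim 4.2.

By (4.12), every time $t$ in the $k$-th revolution satisfies $1+t\le Cr_k^{-3m-3}$. Combining (4.6), (4.12) and (4.13), we obtain
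$$\int_0^{+\infty}(1+t)^\gamma\big(\varepsilon+|\dot p|\big)\,dt\le C\sum_{k\ge0}r_k^{\mu}.$$
The right-hand side is at most $\delta$ if $r_0$ is small enough. For $t$ in the $k$-th revolution, (4.12) also gives
$$\int_t^{+\infty}\varepsilon^2\le Cr_k^{3m-10}\le C(1+t)^{-\frac{3m-10}{3m+3}}\le C(1+t)^{-3\gamma}.$$
This proves (i) and (ii).

Finally, $z(t)\to0$ and $0<y(t)<z(t)^m$, so every cluster point lies on the circle $\{|u|=1,\ y=0\}$. The continuous determination of $\theta(t)$ tends to $+\infty$, so every point of this circle is a cluster point. This proves (iii). $\square$
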